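# The Largest Influence That Constraints Can Give One Agent: A Threshold at Seven Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far heterogeneous hard constraints can concentrate social influence on one agent in nonlinear opinion dynamics. Influence is measured by the unit leading eigenvector $\mathbf v$ of the constraint-induced effective graph, whose largest eigenvalue is assumed simple. We prove that with $N_o$ options, $v_i^2\le 1-1/(2N_o)$ for every agent of every undirected, unweighted network. We then construct networks that approach this bound for each $N_o\ge7$, and show that it cannot be approached for $2\le N_o\le6$. The supremum of $v_i^2$ is $2/3$ for two options and $4/5$ for three. For four, five and six options it lies strictly between $1-1/(2N_o-1)$ and $1-1/(2N_o)$. Allowing constraints of higher rank does not change these suprema.

## I. Introduction

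When a group decides among several alternatives, evidence received by some members counts for more than evidence received by others. In Nonlinear Opinion Dynamics (NOD), a decision forms at a bifurcation, and the critical eigenvector determines the weight of each agent's input [1], [2]. A bound on the entries of this eigenvector therefore limits how far one informed, faulty or hostile agent can outweigh the rest of the group.

Thota and Bizyaeva [3] added agent-specific projection constraints to NOD. They showed that rank-one constraints turn an unweighted communication graph into a weighted, possibly signed, effective graph, whose unit leading eigenvector $\mathbf v$ acts as a centrality. They computed $\mathbf v$ exactly on stars, where the center always has $v_i^2=1/2$, and to first order on regular graphs with one heterogeneous agent. These cases leave open how large the redistribution can be.

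For unsigned graphs, Papendieck and Recht [4] proved $v_i^2\le1/2$, and Cioabă and Gregory [5] refined this bound using degrees. Both results rely on nonnegative weights. Recent work on signed graphs treats vertex deletion and chromatic bounds [6] and a theta parameter [7]. The effective graphs of [3] are special, because their weights are inner products in a space whose dimension is the number of options $N_o$. We know of no published bound on centrality in terms of this dimension.

We make three contributions. Let $\Theta(N_o)$ be the supremum of $v_i^2/(1-v_i^2)$ over all agents, networks and constraints with a simple leading eigenvalue. First, we prove $\Theta(N_o)\le2N_o-1$, with strict inequality for $2\le N_o\le6$. Second, we construct networks showing that equality holds for every $N_o\ge7$. Third, we show that the value $2N_o-2$ is exact for two and three options and is exceeded from four options on. The results are summarized below.

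| $N_o$ | $\Theta(N_o)$ | $\sup v_i^2$ |
|---|---|---|
| $1,\ 2,\ 3$ | $1,\ 2,\ 4$ | $1/2,\ 2/3,\ 4/5$ |
| $4,\ 5,\ 6$ | strictly between $2N_o-2$ and $2N_o-1$ | strictly between $1-\frac1{2N_o-1}$ and $1-\frac1{2N_o}$ |
| $\ge7$ | $2N_o-1$ | $1-\frac1{2N_o}$ |

The proofs borrow several ideas. The upper bounds use certificates in the style of the Lovász theta function [8] and of linear programming bounds on spheres [9], [10]. They start from the polynomial $t(1+t)$, which gives Rankin's bound for non-acute vectors [11]. The constructions use the gap between the norms of the Hilbert matrix and its triangular part [12]. They also use the regularity of spherical averaging operators, an idea of Lafforgue [13] that was developed further in [14], [15].

Section II collects facts about kernels on spheres. Section III proves the upper bounds and constructs the networks. Section IV gives a small example, and Section V concludes.

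## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. For symmetric kernels on a set, $M\succeq M'$ means that every finite principal submatrix of $M-M'$ is positive semidefinite (PSD). Products of PSD kernels are PSD by the Schur product theorem. A function $w$ on $[-1,1]$ is identified with the kernel $w(\mathbf x^T\mathbf x')$ on the unit sphere $\mathbb S^{m-1}\subset\mathbb R^m$. The functions $1$, $t$ and $t^2-1/m$ are PSD, the last being the Gram kernel of the matrices $\mathbf x\mathbf x^T-I/m$.

For $m\ge3$, let $d\mu=c_m(1-t^2)^{(m-3)/2}dt$ be normalized to a probability measure on $[-1,1]$. Let $G_k$ be its orthogonal (Gegenbauer) polynomials, scaled so that $G_k(1)=1$. Put
$$\hat w_k=\int wG_k\,d\mu,\qquad d_k^{-1}=\int G_k^2\,d\mu,\qquad \Lambda_k=k(k+m-2),\qquad g_k=G_k(0).$$

**Lemma II.1** ([16, Ch. 1], [17, Chs. IV and VII]). *Fix $m\ge3$. Each $G_k$ is PSD, has the parity of $k$, and satisfies $|G_k|\le1$. Also $d_k=O(k^{m-2})$. For continuous $w$, the integral operator with kernel $w(\mathbf x^T\mathbf x')$, taken with respect to the uniform probability measure, multiplies spherical harmonics of degree $k$ by $\hat w_k$. Moreover,*
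$$(1-t^2)G_k''-(m-1)tG_k'=-\Lambda_kG_k,\tag{1}$$
$$(2k+m-2)\,tG_k=(k+m-2)G_{k+1}+kG_{k-1}.\tag{2}$$
*For each fixed $j\ge0$, uniformly on compact subsets of $(-1,1)$,*
$$G_k^{(j)}(t)=O(k^{\,j+1-m/2}).\tag{3}$$

We have $g_k=0$ for odd $k$, and (2) gives
$$g_{k+2}=-\frac{k+1}{k+m-1}\,g_k.\tag{4}$$
Hence the numbers $\kappa_k=(-1)^k+(2m-2)g_k$ satisfy
$$\kappa_0=2m-1,\qquad \kappa_k=-1\ \ (k\text{ odd or }k=2),\qquad |\kappa_k-1|\le\tfrac6{m+1}\ \ (k\ge4\text{ even}).\tag{5}$$

**Lemma II.2** (Coefficients of $t|t|$). *Let $\phi(t)=t|t|$ and $m\ge3$. Then $\hat\phi_5<0$. If $m\le5$, then $\sum_kd_k|\hat\phi_k|<\infty$.*

*Proof.* The even coefficients vanish. The differential operator in (1) is symmetric in $L^2(\mu)$. It maps $\phi$, whose derivative is Lipschitz, to $2\operatorname{sign}t-2m\phi$. Integrating (1) gives $\int_0^1G_k\,d\mu=c_mG_k'(0)/\Lambda_k$. Thus, for odd $k$,
$$\hat\phi_k=-\frac{4c_mG_k'(0)}{\Lambda_k(\Lambda_k-2m)}.$$
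The polynomial $G_5$ has simple zeros, two of which lie in $(0,1)$, so $G_5'(0)>0$. Finally, (3) gives $d_k|\hat\phi_k|=O(k^{m/2-4})$. ∎

## III. Extremal Influence in Projection-Constrained NOD

Let $A$ be the adjacency matrix of a connected, simple, undirected, unweighted graph on $N_a\ge2$ agents. In the model of [3], the opinion $\mathbf Z_i\in\operatorname{range}P_i\subseteq\mathbb R^{N_o}$ of agent $i$ obeys
$$\dot{\mathbf Z}_i=P_i\Big(-d\,\mathbf Z_i+S\Big(u\alpha\mathbf Z_i+u\gamma\sum_kA_{ik}\mathbf Z_k\Big)+\mathbf b_i\Big).$$
Here $P_i$ is a nonzero orthogonal projection and $d,u,\alpha,\gamma>0$. The odd sigmoid $S$ acts entrywise and has $S'(0)=1$.

For rank-one constraints $P_i=\mathbf p_i\mathbf p_i^T$ with $\|\mathbf p_i\|=1$, the reduced Jacobian at the origin is $(u\alpha-d)I+u\gamma A'$, where
$$A'_{ik}=A_{ik}\,\mathbf p_i^T\mathbf p_k.$$
As in [3], assume that the largest eigenvalue $\lambda$ of $A'$ is simple, with unit eigenvector $\mathbf v$. Since $A'$ has zero diagonal, $\lambda>0$ and $\mathbf v$ has at least two nonzero entries. Define the *leverage* of agent $i$ by
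$$\ell_i=\frac{v_i^2}{\sum_{k\ne i}v_k^2}.$$

To first order, the effective inputs $b_{ek}=\mathbf p_k^T\mathbf b_k$ bias the decision through $\sum_kv_kb_{ek}$ [3, Theorem III.3]. Thus $\ell_i$ is the least energy $\sum_{k\ne i}b_{ek}^2$ with which the other agents can cancel a unit input at agent $i$ to this order. The quantity $\Theta(N_o)$ is the supremum of $\ell_i$ over all such networks, constraints and agents. Throughout, $m=N_o-1$.

### A. Upper bounds

Let $\mathcal H$ be the set of unit vectors in $\mathbb R^{m+1}$ with positive first coordinate.

**Proposition III.1** (Kernel Certificate). *Suppose a symmetric kernel $M$ and a function $f>0$ on $\mathcal H$ satisfy*
$$M(\mathbf p,\mathbf p')\,\mathbf p^T\mathbf p'\ge0,\qquad M\succeq f(\mathbf p)f(\mathbf p'),\qquad M(\mathbf p,\mathbf p)\le\theta f(\mathbf p)^2.$$
*Then $\Theta(N_o)\le\theta$.*

*Proof.* After dividing $M$ by $f(\mathbf p)f(\mathbf p')$, we may take $f=1$. Fix an agent $i$ and let $\mathcal N=\{k:A'_{ik}\ne0\}$. If $\mathcal N$ is empty, then $v_i=0$.

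A common orthogonal transformation of the constraint vectors preserves all leverages, and so does reversing any one of them. We may therefore assume $\mathbf p_i=(1,0,\dots,0)^T$ and $\mathbf p_k\in\mathcal H$ for $k\in\mathcal N$. Put $\mathbf h=(A'_{ik})_{k\in\mathcal N}>0$. Let $C$ be the submatrix of $A'$ on $\mathcal N$, and restrict $M$ to the corresponding vectors. Then
$$\frac{\|\mathbf h\|^4}{\lambda}\le\mathbf h^T(\lambda I-C)\mathbf h\le\mathbf h^T\big((\lambda I-C)\circ M\big)\mathbf h\le\lambda\theta\|\mathbf h\|^2.$$
The first inequality tests $\lambda I-A'\succeq0$ on the vector equal to $\|\mathbf h\|^2/\lambda$ at $i$, to $\mathbf h$ on $\mathcal N$, and to zero elsewhere. The second is the Schur product theorem. The third holds because $C\circ M$ is entrywise nonnegative.

Hence $\|\mathbf h\|^2\le\theta\lambda^2$. As in [5], applying Cauchy–Schwarz to $\lambda v_i=\sum_{k\in\mathcal N}h_kv_k$ gives $\ell_i\le\|\mathbf h\|^2/\lambda^2\le\theta$. ∎

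For $m\ge1$, write $\mathbf p=(h,\rho\mathbf x)$ with $h>0$, $\rho\ge0$ and $\mathbf x\in\mathbb S^{m-1}$, fixing $\mathbf x$ arbitrarily when $\rho=0$. With $t=\mathbf x^T\mathbf x'$, we have $\mathbf p^T\mathbf p'=hh'+\rho\rho't$.

**Theorem III.2** (Universal Bound). *For every $N_o\ge1$, $\Theta(N_o)\le\min\{2^{N_o-1},\,2N_o-1\}$.*

*Proof.* Partition $\mathcal H$ into $2^m$ classes by the signs of the last $m$ coordinates, counting zero as positive. Let $M=2^m$ within classes and $M=0$ across classes. Vectors in one class have positive inner product, and $M\succeq1$ by Cauchy–Schwarz. Proposition III.1 gives the first bound, which also settles $m=0$.

For $m\ge1$, take
$$M=(hh'+\rho\rho't)\big(2hh'+\rho\rho'(1+t)\big).$$
The second factor is nonnegative, and $M(\mathbf p,\mathbf p)=2$. Also,
$$\begin{aligned}M&=2h^2h'^2+h\rho h'\rho'(1+3t)+\rho^2\rho'^2(t+t^2)\\&\succeq2h^2h'^2+\frac{\rho^2\rho'^2}{m}\ \succeq\ \frac1{m+1/2}.\end{aligned}$$
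The last step uses Cauchy–Schwarz and $h^2+\rho^2=1$. Thus $\theta=2m+1$ is admissible. ∎

In low dimensions this certificate can be improved by adding a kernel supported on $t>0$.

**Theorem III.3** (Strict Bound for Four to Six Options). *If $N_o\in\{4,5,6\}$, then $\Theta(N_o)<2N_o-1$.*

*Proof.* Here $3\le m\le5$. By Lemma II.2, the series
$$O=\sum_{k\text{ odd}}d_k|\hat\phi_k|G_k,\qquad Q=2\sum_{k\text{ odd}}d_k|\hat\phi_k|G_{k-1}$$
converge uniformly to continuous PSD functions. We have $O\succeq\pm\phi$, and $tQ\succeq O$ by (2).

Put $K=t^2-1/m+O$ and $\psi=t^2+t|t|$. Both kernels $K\pm(\psi-1/m)$ are PSD. For functions $a,b$ on $\mathcal H$, multiply these kernels by $(a\pm b)(a'\pm b')/2$ and add. This gives
$$K\,(aa'+bb')+(\psi-1/m)(ab'+ba')\succeq0.\tag{6}$$

Let $B=(2m+1)K(1)$. For small $\varepsilon>0$, set $\delta=B\varepsilon$ and
$$\eta=\max_{|t|\le1}\Big\{\delta\big(Q(1)-Q(t)\big)-\tfrac{1-|t|}2\Big\},\qquad q(t)=\tfrac{3+t^2}4+\delta\big(Q(t)-Q(1)\big)+\eta.$$
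Since $Q$ is even and continuous, $0\le\eta=o(\varepsilon)$. Since $(3+t^2)/4-|t|\ge(1-|t|)/2$, we have $q(t)\ge|t|$. For small $\varepsilon$ we also have $\delta\le1$ and $q\succeq\frac12+\delta Q$.

The function $R=K+K(1)$ is PSD and pointwise nonnegative. Define
$$M=(hh'+\rho\rho't)\Big[hh'\big(2+\tfrac\varepsilon BR\big)+\rho\rho'(t+q)\Big]+\varepsilon\psi\,(\rho^2h'^2+h^2\rho'^2).$$
The bracket is nonnegative. The last term is nonnegative and vanishes unless $t>0$, in which case $\mathbf p^T\mathbf p'>0$. So $M$ satisfies the sign condition of Proposition III.1.

Expanding the first term and discarding PSD kernels shows that it dominates
$$h^2h'^2\big(2+\tfrac\varepsilon BK\big)+\tfrac12h\rho h'\rho'+\rho^2\rho'^2\big(\tfrac1m+\delta K\big).$$
Apply (6) with $a=\sqrt\delta\,\rho^2$ and $b=\sqrt{\varepsilon/B}\,h^2$. We obtain $M\succeq\boldsymbol\zeta^T\Sigma\boldsymbol\zeta'$, where
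$$\boldsymbol\zeta=\begin{pmatrix}\rho^2\\h^2\\\rho h\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1/m&\varepsilon/m&0\\\varepsilon/m&2&0\\0&0&1/2\end{pmatrix}.$$
For $\mathbf c=(1,1,\varepsilon)^T$, Cauchy–Schwarz gives $\Sigma\succeq\mathbf c\mathbf c^T/s$, where
$$s=\mathbf c^T\Sigma^{-1}\mathbf c=m+\tfrac12-\varepsilon+O(\varepsilon^2).$$
We may therefore take $f=(1+\varepsilon\rho h)/\sqrt s$. Finally,
$$M(\mathbf p,\mathbf p)\le2+\eta+\tfrac{2\varepsilon}{2m+1}+4\varepsilon\rho^2h^2\le\Big(2+\eta+\tfrac{2\varepsilon}{2m+1}\Big)(1+\varepsilon\rho h)^2.$$
Proposition III.1 applies with $\theta=s\big(2+\eta+\frac{2\varepsilon}{2m+1}\big)=2m+1-\varepsilon+o(\varepsilon)$. ∎

### B. From frustrated matrices to networks

An agent gains leverage when its neighbors are antagonistic toward one another. We design their interaction matrix first and then realize it on an unweighted graph.

Let $W$ be a finite symmetric matrix with zero diagonal.

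- $W$ is *$(r,\varepsilon)$-frustrated* if $\lambda_{\min}(W)>-1-\varepsilon$ and $\|W\mathbf y-r\mathbf y\|<\varepsilon$ for some strictly positive unit vector $\mathbf y$.
- $W$ is *orderable* if, for every $n$, there are vectors $\boldsymbol\xi_{a,k}\in\mathbb R^m$, $1\le k\le n$, with the following property. For each pair $a,b$ with $W_{ab}\ne0$, the inequality
$$W_{ab}\,(1+\boldsymbol\xi_{a,k}^T\boldsymbol\xi_{b,l})<0\tag{7}$$
holds for all $k<l$, or it holds for all $k>l$.

**Proposition III.4** (Network Realization). *Let $r>0$. If an orderable $(r,\varepsilon)$-frustrated matrix exists for every $\varepsilon>0$, then $\Theta(N_o)\ge r+1$.*

*Proof. Step 1: matching all signs.* Fix such a matrix $W$. Let $T$ be the $n\times n$ matrix with $T_{kl}=1/((l-k)\ln n)$ for $k<l$ and zeros elsewhere. Put $H=(T+T^T)/2$. The matrix $(\ln n)T$ is Toeplitz with symbol
$$\sum_{j\ge1}\frac{e^{\mathrm ij\omega}}j=-\ln\Big(2\sin\frac\omega2\Big)+\mathrm i\,\frac{\pi-\omega}2,\qquad0<\omega<2\pi.$$
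Hence $\lambda_{\min}(H)\ge-\ln2/\ln n$ and $\|T-H\|\le\pi/(2\ln n)$. Row sums give $\|H\|\le1+1/\ln n$. For $\mathbf e=\mathbf 1_n/\sqrt n$,
$$\mathbf e^TH\mathbf e=\frac1{n\ln n}\sum_{j=1}^{n-1}\frac{n-j}j\to1,$$
and therefore $\|H\mathbf e-\mathbf e\|\to0$.

Form a symmetric block matrix $\widetilde W$ with zero diagonal blocks. For $a<b$, its $(a,b)$ block is $W_{ab}T$ if (7) holds for all $k<l$, and $W_{ab}T^T$ otherwise. Then $\|\widetilde W-W\otimes H\|\to0$ as $n\to\infty$. So $\widetilde W$ is $(r,\varepsilon)$-frustrated for large $n$, with vector $\mathbf y\otimes\mathbf e$. Replacing $W$ by $\widetilde W$, we may assume there are vectors $\boldsymbol\xi_a$ such that
$$W_{ab}(1+\boldsymbol\xi_a^T\boldsymbol\xi_b)<0\quad\text{whenever }W_{ab}\ne0.\tag{8}$$

*Step 2: adding the influential agent.* Fix $s>1$, put $\tau=\sqrt{s(s+r)}$, and add an index $0$:
$$B=\begin{pmatrix}0&\tau\mathbf y^T\\\tau\mathbf y&-W\end{pmatrix},\qquad\mathbf z=\begin{pmatrix}\tau\\s\mathbf y\end{pmatrix}.$$
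Then $\|B\mathbf z-s\mathbf z\|<s\varepsilon$, so $B$ has an eigenvalue within $\varepsilon$ of $s$. By interlacing, its second largest eigenvalue is below $1+\varepsilon$.

For small $\varepsilon$, the largest eigenvalue is thus simple. The component of $\mathbf z$ orthogonal to its eigenvector has norm at most $s\varepsilon/(s-1-\varepsilon)$. As $\varepsilon\to0$, the leverage of index $0$ in $B$ tends to $\tau^2/s^2=1+r/s$.

*Step 3: removing the weights.* Fix $B$. Let $\mathbf p_0=(1,\mathbf 0)$, let $\mathbf p_a$ be the unit vector along $(1,\boldsymbol\xi_a)$, and put $t_{ab}=\mathbf p_a^T\mathbf p_b$. For large $N$, take one agent with constraint $\mathbf p_0$. For each $a\ne0$, take a group of $n_a=\lceil N(B_{0a}/t_{0a})^2\rceil$ agents with constraint $\mathbf p_a$.

Join agent $0$ to all others, which makes the graph connected. For groups $a,b\ne0$ with $B_{ab}\ne0$, join each cross pair independently with probability
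$$\frac{\sqrt N\,B_{ab}}{t_{ab}\sqrt{n_an_b}}.$$
This number is positive by (8) and is $O(N^{-1/2})$. Add no other edges.

Let the columns of $U$ be the normalized indicator vectors of $\{0\}$ and of the groups. Then $\mathbb EA'=\sqrt N\,UB_NU^T$ with $B_N\to B$. The entries of $X=A'-\mathbb EA'$ above the diagonal are independent, centered and bounded by $1$, with variance $O(N^{-1/2})$.

Only closed walks that use each of their edges at least twice contribute to $\mathbb E\operatorname{tr}X^6$. Such a walk has $j\le3$ distinct edges and at most $j+1$ vertices. Hence
$$\mathbb E\operatorname{tr}X^6=\sum_{j\le3}O(N^{j+1-j/2})=O(N^{5/2}).$$
Some realization therefore has $\|X\|=O(N^{5/12})$, and for these realizations $\|A'/\sqrt N-UBU^T\|\to0$.

The largest eigenvalue of $UBU^T$ is simple, with a gap independent of $N$. So the largest eigenvalue of $A'$ is eventually simple, and $\ell_0$ converges to the leverage of index $0$ in $B$. Letting $\varepsilon\to0$ and then $s\downarrow1$ completes the proof. ∎

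We next reduce the design of $W$ to a sequence of $2\times2$ inequalities. Let $m\ge3$, and consider the sequences $(\hat w_k)_{k\ge0}$ with $w$ continuous on $[-1,1]$ and zero on $[0,1]$. Let $\mathcal C$ be their closure in the supremum norm. Define $\mathcal C_+$ in the same way, using only $w\ge0$. The set $\mathcal C$ is a linear space of sequences tending to zero. Furthermore,
$$(G_k(t))_{k\ge0}\in\mathcal C_+\qquad\text{for }-1<t\le0.\tag{9}$$
Indeed, (3) with $j=0$ makes the family $\{G_k\}$ equicontinuous at $t$, so we can use narrow bumps of unit $\mu$-mass just to the left of $t$.

**Proposition III.5** (Two-Layer Construction). *Let $m\ge3$, $a\in\mathcal C_+$ and $b\in\mathcal C$. Let $D$ be a symmetric $2\times2$ matrix with $D_{11}\ge0$, $D_{22}=0$ and $\|D\|\le1$. Put*
$$W_k=(-1)^kD+\begin{pmatrix}a_k&b_k\\b_k&0\end{pmatrix}.$$
*Suppose that $(W_0)_{12}>0$ and that $W_k\succeq-\nu I$ for all $k\ge0$, where $\nu\ge1$. Then $\Theta(N_o)\ge1+\lambda_{\max}(W_0)/\nu$.*

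*Proof.* Given $\varepsilon>0$, choose $k_0$ with $|a_k|+|b_k|<\varepsilon$ for $k>k_0$. Choose a continuous bump $\chi\ge0$ of unit $\mu$-mass, supported in $[-1,0)$ and so close to $-1$ that $|\hat\chi_k-(-1)^k|<\varepsilon$ for $k\le k_0$. Note that $|\hat\chi_k|\le1$ for every $k$.

Choose continuous functions $w_a\ge0$ and $w_b$, zero on $[0,1]$, whose coefficients are within $\varepsilon$ of $a$ and $b$. Set
$$\mathbf w(t)=\chi(t)D+\begin{pmatrix}w_a(t)&w_b(t)\\w_b(t)&0\end{pmatrix}.$$
By Lemma II.1, the operator on $L^2(\mathbb S^{m-1};\mathbb R^2)$ with kernel $\mathbf w(\mathbf x^T\mathbf x')$ is bounded below by $-\nu-3\varepsilon$. It acts on constant functions by a matrix within $3\varepsilon$ of $W_0$.

Partition the sphere into finitely many small cells, with measures $\sigma_j>0$ and sample points $\mathbf x_j$. By uniform continuity, the block matrix
$$W=\big(\sqrt{\sigma_j\sigma_{j'}}\;\mathbf w(\mathbf x_j^T\mathbf x_{j'})\big)_{j,j'}$$
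is within $\varepsilon$ of the compression of this operator to step functions. Its diagonal is zero because $\mathbf w(1)=0$.

The unit leading eigenvector $\mathbf u$ of $W_0$ can be taken strictly positive. The vector $(\sqrt{\sigma_j}\,\mathbf u)_j$ then shows that $W/\nu$ is $(\lambda_{\max}(W_0)/\nu,\,5\varepsilon)$-frustrated.

It remains to check orderability. At level $k$, assign $R^k\mathbf x_j$ to the first index of cell $j$ and $R^{-k}\mathbf x_j$ to the second. Nonzero entries occur only when $t=\mathbf x_j^T\mathbf x_{j'}<0$. Take $R>1$ so large that $R|t|>1$ for all such pairs.

- Between two first indices, the entry is nonnegative and $1+R^{k+l}t<0$.
- Between a first and a second index, $1+R^{k-l}t$ is negative for $k>l$ and positive for $k<l$. Either sign of the entry is therefore allowed.
- Between two second indices, the entry is zero.

Proposition III.4 now applies. ∎

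### C. Lower bounds

The first layer alone can realize the sequence $\kappa_k$ of (5), which gives leverage $2m$. To gain a further unit, we couple it to the second layer while cancelling the degree-two mode. The cancellation uses a second derivative of $G_k$ at zero, and these derivatives are uniformly bounded once $m\ge6$.

**Theorem III.6** (Sharpness from Seven Options On). *If $N_o\ge7$, then $\Theta(N_o)\ge2N_o-1$.*

*Proof.* Here $m\ge6$. For $0<s\le1/8$ and an integer $L\ge1$, put
$$\Delta_k(s)=\frac{G_k(-s)-2G_k(-2s)+G_k(-3s)}{s^2},\qquad e_k=\frac1L\sum_{j=3}^{L+2}\Delta_k(2^{-j}).$$
By (9), $e\in\mathcal C$, and clearly $e_0=0$. On $[-1/2,1/2]$, (3) gives $G_k'''=O(k)$ and $G_k=O(k^{-2})$. For $k\ge1$, it follows that
$$\Delta_k(s)=G_k''(0)+O(ks),\qquad\Delta_k(s)=O\big((ks)^{-2}\big).$$
Use the first estimate when $ks\le1$ and the second otherwise. The errors sum geometrically over dyadic $s$. Since $G_k''(0)=-\Lambda_kg_k$ by (1),
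$$e_k=-\tau_k\Lambda_kg_k+O(1/L)\quad\text{uniformly in }k,$$
where $\tau_k\in[0,1]$ is the fraction of the indices $j$ with $k\le2^j$. In particular, $\tau_2=1$.

In Proposition III.5, take
$$D=\operatorname{diag}(1,0),\qquad a_k=(2m-2)g_k,\qquad b_k=\frac{2mg_k+e_k}{\sqrt{2m}}.$$
Uniformly in $k$,
$$W_k=\begin{pmatrix}\kappa_k&\beta_k\\\beta_k&0\end{pmatrix}+O(1/L),\qquad\beta_k=\frac{(2m-\tau_k\Lambda_k)g_k}{\sqrt{2m}}.$$
The displayed matrix is $\succeq-I$ exactly when $\beta_k^2\le1+\kappa_k$. For $k=0$, both sides equal $2m$. For odd $k$, both sides vanish. They also vanish for $k=2$, since $\Lambda_2=2m$.

For even $k\ge4$, we have $|2m-\tau_k\Lambda_k|\le\Lambda_k\le(k+1)(k+m-3)$. The quantity $(k+1)(k+m-3)|g_k|$ equals $3$ at $k=2$. By (4), increasing $k$ by two multiplies it by $(k+3)/(k+m-3)\le1$. Together with (5), this gives
$$\beta_k^2\le\frac9{2m}\le\frac34<\frac87\le1+\kappa_k.$$

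We may therefore take $\nu=1+O(1/L)$. The matrix
$$W_0=\begin{pmatrix}2m-1&\sqrt{2m}\\\sqrt{2m}&0\end{pmatrix}$$
has eigenvalues $2m$ and $-1$. Letting $L\to\infty$ gives $\Theta(N_o)\ge2m+1$. ∎

With fewer options the second layer cannot supply a full unit, but from four options on it supplies a positive amount.

**Theorem III.7** (Strict Gain from Four Options On). *If $N_o\ge4$, then $\Theta(N_o)>2N_o-2$.*

*Proof.* The function $w=G_5\,(1-\operatorname{sign}t)$ is continuous and vanishes on $[0,1]$. Put $e_k=\hat w_k+(m-1)\hat w_2\,g_k$, so that $e\in\mathcal C$ and $e_2=0$. For odd $k$, parity gives $e_k=\int G_5G_k\,d\mu\ge0$. Since $1+(m-1)G_2=mt^2$, Lemma II.2 gives
$$e_0=m\int t^2w\,d\mu=-m\hat\phi_5>0.$$

Let $\beta=1/m$, and for small $\varepsilon>0$ set
$$D=\begin{pmatrix}1-\beta^2&\beta\\\beta&0\end{pmatrix},\qquad W_k=\kappa_kD+\varepsilon e_k\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
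The eigenvalues of $D$ are $1$ and $-\beta^2$. By (9), the matrices $W_k$ have the form required in Proposition III.5.

For $k=0$ and for even $k\ge4$, (5) gives $-1/2\le\kappa_k\le2m-1$, so $\kappa_kD\succeq-\frac59I$. As $e$ is bounded, $W_k\succeq-I$ for all these $k$ when $\varepsilon$ is small. For every other $k$,
$$I+W_k=\begin{pmatrix}\beta^2&\varepsilon e_k-\beta\\\varepsilon e_k-\beta&1\end{pmatrix}\succeq0,$$
because $0\le\varepsilon e_k\le2\beta$ for small $\varepsilon$. Thus $\nu=1$ is admissible.

Testing $W_0$ on the leading eigenvector $(1,\beta)^T$ of $D$ gives $\lambda_{\max}(W_0)>2m-1$. Hence $\Theta(N_o)>2m$. ∎

### D. The maximal leverage

**Theorem III.8** (Threshold at Seven Options). *The supremum of the leverage satisfies:*

1. *$\Theta(1)=1$, $\Theta(2)=2$ and $\Theta(3)=4$.*
2. *$2N_o-2<\Theta(N_o)<2N_o-1$ for $N_o\in\{4,5,6\}$.*
3. *$\Theta(N_o)=2N_o-1$ for $N_o\ge7$.*

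*Proof.* By Theorems III.2, III.3, III.6 and III.7, only the lower bounds in the first statement remain.

For $N_o=1$, use a single edge. For $N_o=2$, apply Proposition III.4 to $W=\mathbf 1_2\mathbf 1_2^T-I$, with $r=1$, $\xi_{1,k}=2$ and $\xi_{2,k}=-2$.

For $N_o=3$, take $W=\mathbf 1_4\mathbf 1_4^T-I$, indexed by $\mathbb Z/4$, with $r=3$. Let $\boldsymbol\xi_{a,k}\in\mathbb R^2$ have length $R$ and angle $a\pi/2+k/n$. The inner product $\boldsymbol\xi_{a,k}^T\boldsymbol\xi_{b,l}$ is negative when $b=a+2$, and also when $b=a+1$ and $k<l$. Taking $R$ large for each $n$ shows that $W$ is orderable. ∎

For projections of arbitrary rank, the Jacobian on $\prod_i\operatorname{range}P_i$ is $(u\alpha-d)I+u\gamma\mathcal A$. Here $\mathcal A$ is the symmetric operator $(\mathcal A\mathbf Z)_i=P_i\sum_kA_{ik}\mathbf Z_k$.

**Corollary III.8.1** (Constraints of Any Rank). *If the largest eigenvalue of $\mathcal A$ is simple, its eigenvector satisfies $\|\mathbf Z_i\|^2\le\Theta(N_o)\sum_{k\ne i}\|\mathbf Z_k\|^2$ for every agent $i$.*

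*Proof.* Choose unit vectors $\mathbf p_k\in\operatorname{range}P_k$ with $\mathbf Z_k=\|\mathbf Z_k\|\mathbf p_k$. The compression of $\mathcal A$ to $\prod_k\operatorname{span}\{\mathbf p_k\}$ is the effective matrix $A'$ of these vectors. This subspace contains $\mathbf Z$. Hence $A'$ has a simple largest eigenvalue, with eigenvector $(\|\mathbf Z_k\|)_k$. ∎

**Remark III.1.** The constructed networks can be made to meet the nondegeneracy hypothesis of [3, Theorem III.3]. For $S\in C^3$ with $S'''(0)<0$ and zero input, that theorem gives a supercritical pitchfork at $u=d/(\alpha+\lambda\gamma)$ provided that
$$\sum_{i,j}v_i[\mathbf p_i]_j[\mathbf q_i]_j^3>0,\qquad\mathbf q_i=\alpha v_i\mathbf p_i+\gamma\sum_kA_{ik}v_k\mathbf p_k.$$
A common orthogonal transformation of the constraints leaves $A'$ unchanged. Since $\mathbf p_i^T\mathbf q_i=(\alpha+\lambda\gamma)v_i$, the average of the sum over all such transformations is
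$$\frac{3(\alpha+\lambda\gamma)}{N_o+2}\sum_iv_i^2\|\mathbf q_i\|^2>0.$$
Some transformation therefore makes the pitchfork supercritical.

## IV. Example

The effect is already visible on a triangle with two options. Take $\mathbf p_1=(1,0)^T$ and $\mathbf p_{2,3}=(h,\pm\sqrt{1-h^2})^T$ with $1/2<h\le1$. The eigenvalues of $A'$ are $2h^2$, $1-2h^2$ and $-1$. The largest is simple, with eigenvector $(1,h,h)^T$, so $\ell_1=1/(2h^2)$.

At $h=1$ the constraints are homogeneous and $\ell_1=1/2$. At $h=1/\sqrt2$ the effective graph is a star and $\ell_1=1$, which is the largest value on an unsigned graph. For smaller $h$, agents 2 and 3 are antagonistic. As $h\downarrow1/2$, the leverage tends to $2$. By Theorem III.8, no network with two options exceeds this value, however many agents it has.

## V. Conclusion

We bounded the influence that projection constraints can give one agent in terms of the number of options alone. At a simple leading eigenvalue, the rest of the group can always cancel a unit input, to first order, with input energy at most $2N_o-1$. This constant is optimal exactly when $N_o=1$ or $N_o\ge7$. The optimal constants for two and three options are $2$ and $4$.

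For four, five and six options we proved only strict bounds, and the exact values remain open. Our general constructions also use large networks and spectral gaps that are small relative to the leading eigenvalue. Determining how many agents are needed to come within a given distance of $\Theta(N_o)$ is a natural next question.
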